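# Efficiency of Minimal Weights: An Elementary Proof and the Role of the Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal weights are the least dispersed weights that balance $K$ functions of the covariates up to given tolerances. The main theorem of Wang and Zubizarreta states that the resulting estimator of a mean is asymptotically normal and semiparametrically efficient. We give a short, self-contained proof. It evaluates the balance equations in a single direction and controls the resulting scalar by symmetrizing and completing a square. The limit theorem then needs no duality, matrix concentration, uniform consistency or bracketing entropy. Under exact balance it holds for $K=o(n)$, with less smoothness than originally assumed. Under approximate balance, the original statement is false without a further condition. We give a counterexample, identify the missing term, and show that efficiency holds exactly when this term is negligible. We also prove consistency of the variance estimator for well-conditioned designs, without the extra smoothness originally required.

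## 1 Introduction

### 1.1 Efficiency proofs for balancing weights

Many weighting methods adjust for covariates by minimizing the dispersion of the weights subject to balance constraints (Deville and Särndal, 1992; Hainmueller, 2012; Zubizarreta, 2015). Chan et al. (2016) proved that exact balance on a growing basis gives an efficient estimator. Wang and Zubizarreta (2020), henceforth WZ, stated such a result under weaker smoothness, for general dispersions and approximate balance. That result, their Theorem 3, is our subject. Our numbering and comments refer to the arXiv version of April 2019.

The proof of WZ follows Fan et al. (2023). It derives a dual problem, locates the dual solution with a matrix Bernstein inequality, deduces uniform consistency of the weights, and bounds two remainders by bracketing integrals. Chattopadhyay et al. (2022) use similar entropy conditions, together with an eigenvalue bound and $K=O(n^a)$ for some $a<2/3$.

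More direct arguments exist for the quadratic dispersion. Han and Ding (2026) treat exact balance by least squares projection, assuming bounded conditional variances and, for standard bases, $K^2\log K=o(n)$. Jin and Zubizarreta (2025) treat features chosen by sample splitting. For a fixed number of features they require tolerances of order $o(n^{-1/2})$.

### 1.2 A short proof and its scope

We handle general dispersions with one inequality, Lemma 1, which we prove in full. Our results relate to the theorem of WZ as follows. Section 3 explains how we read their Assumption 1.3, which contains a misprint.

1. For exact balance, we prove their limit theorem under weaker hypotheses.
2. For approximate balance, their statement is false (Section 4.1). We prove an expansion that is valid over their whole range of tolerances when the basis has eigenvalues bounded below. It gives a necessary and sufficient condition for efficiency.
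3. Their variance estimator can be undefined under their hypotheses. We prove its consistency under a condition on the design matrix, and we drop their extra smoothness requirement.

The ingredients are known. The error decomposition is essentially that of WZ. Conditioning on the design to control the noise is standard for balancing weights (Athey et al., 2018; Hirshberg and Wager, 2021; Ben-Michael et al., 2021). Lemma 1 is a form of the classical $K/n$ bound for linear classes (Koltchinskii, 2006). Its proof combines the quadratic offset of Liang et al. (2015) with the contraction principle of Ledoux and Talagrand (1991), argued one coordinate at a time as in Meir and Zhang (2003). Our contribution is to apply it directly to the balance equations, where it replaces all four steps of the original proof.

## 2 A one-equation view of minimal weights

Let $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Z,Y)$. The outcome $Y$ is observed when the response indicator $Z$ equals one, and $Y$ and $Z$ are independent given $X$. The target is $\bar Y=E(Y)$. Write
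$$\pi(x)=\mathrm{pr}(Z=1\mid X=x),\qquad \alpha=1/\pi,\qquad \mu(x)=E(Y\mid X=x),$$
and let $e=Y-\mu(X)$ and $\sigma^2(x)=\mathrm{var}(Y\mid X=x)$.

We use $P_n$ for the sample average and $P$ for the expectation over a fresh observation, with fitted quantities held fixed. The design is $\mathcal D=\{(X_i,Z_i):i\le n\}$.

Given functions $B=(B_1,\dots,B_K)^\top$ and tolerances $\delta_k\ge0$, the minimal weights $w^*$ solve
$$\min_w\ \sum_{i=1}^n Z_if(w_i)\quad\text{subject to}\quad\Big|\sum_{i=1}^nZ_iw_iB_k(X_i)-P_nB_k\Big|\le\delta_k,\quad k=1,\dots,K.\tag{1}$$
The estimator is $\hat Y=\sum_iZ_iw_i^*Y_i$. The dispersion $f$ is strictly convex and differentiable on an open interval. The objects $f$, $B$ and $K$ may depend on $n$, and $\delta$ may also depend on $\mathcal D$.

We need only one consequence of optimality. Perturbing the respondents' weights in a direction orthogonal to all the vectors $\{B_k(X_i)\}_{i:Z_i=1}$ leaves the constraints unchanged. Hence $\{f'(w_i^*)\}_{i:Z_i=1}$ lies in the span of these vectors. So, for some $\lambda^\dagger$ depending only on $\mathcal D$, every respondent has
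$$nw_i^*=\gamma(X_i),\qquad \gamma=g(B^\top\lambda^\dagger),\qquad g=n(-f')^{-1}.\tag{2}$$
The decreasing function $g$ is $n\rho'$ in the notation of WZ.

For entropy balancing, $g(v)=ne^{-v-1}$. For stable balancing weights, (2) holds with $g(v)=-v$ whenever the span of $B$ contains the constants. A sum-to-one constraint amounts to a constant basis function with zero tolerance.

Define the imbalance and its standardized size by
$$b(\lambda)=P_n[\{Zg(B^\top\lambda)-1\}B],\qquad b=b(\lambda^\dagger),\qquad \eta=(b^\top\Sigma^{-1}b)^{1/2},$$
where $\Sigma=P(BB^\top)$. The constraints say that $|b_k|\le\delta_k$, so $\eta=0$ under exact balance.

Our proof examines only the scalar $\theta^\top b$, where $\theta$ is the error in $\lambda^\dagger$. Since $g$ is monotone, the population version of this scalar controls the squared error of the weights. The next lemma transfers that control to the sample.

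**Lemma 1.** *Let $\Sigma$ be finite and nonsingular. Let $\varphi(x,z,s)$ be measurable, $L$-Lipschitz in $s\in[-M,M]$, and zero at $s=0$. Put $\varphi_\theta=\varphi\{X,Z,B(X)^\top\theta\}$ and $T=\{\theta:\|B^\top\theta\|_\infty\le M\}$. For every $\tau>0$, the variable*
$$W=\sup_{\theta\in T}\{(P_n-P)\varphi_\theta-\tau\,\theta^\top\Sigma\theta\}$$
*satisfies $W\ge0$ and $E(W)\le L^2K/(\tau n)$.*

Appendix A proves the lemma. For fixed $L$ and $\tau$, Markov's inequality gives $W=O_p(K/n)$.

## 3 Asymptotic properties

We begin with the weights. Constants never depend on $n$.

**Assumption 1.**

1. $K=o(n)$, and $\Sigma$ is finite and nonsingular.
2. There are constants $0<c<C$ and an interval $J$, possibly depending on $n$, on which $c\le g\le C$ and $c\le-g'\le C$. The function $m^*=g^{-1}(\alpha)$ takes its values in $J$.
3. With probability tending to one, (1) has a solution with $\lambda^\dagger$ in $\Lambda=\{\lambda:B(x)^\top\lambda\in J\text{ for all }x\}$.
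4. For some $r_\pi>0$ and $\lambda_1^*$, the error $a=m^*-B^\top\lambda_1^*$ satisfies $\|a\|_\infty=O(K^{-r_\pi})$.

Nonsingularity of $\Sigma$ follows from the requirement of WZ that the population dual problem have a unique interior minimizer. Item 4 is their Assumption 1.6 with $r_\pi>1$ relaxed to $r_\pi>0$. Their bounds on the size of the basis are not needed.

Items 2 and 3 are our reading of their Assumption 1.3. As printed, it requires $n\rho'\le1-c_0$, which would prevent $nw^*$ from approaching $1/\pi>1$. The intended bound is on $1/(n\rho')$, as in Chattopadhyay et al. (2022, Assumption 4). We take the parameter space to contain $\lambda^\dagger$, and the bounds to hold on an interval containing the fitted and true values. This is how the proofs of WZ use the assumption. Section 4.2 derives item 3 from primitive conditions when $K^2=o(n)$.

**Theorem 1.** *Under Assumption 1 there is a constant $C_1$ such that*
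$$P(\gamma-\alpha)^2+P_n(\gamma-\alpha)^2\le C_1\eta^2+O_p(K/n+K^{-2r_\pi}).$$

The proof, in Appendix B, consists of two applications of Lemma 1. This bound takes the place of Theorem 2 of WZ, whose rates we neither use nor claim. For the estimator we also need conditions on the outcome.

**Assumption 2.**

1. $E(Y^2)<\infty$.
2. For some $r_y>1/2$ and $\lambda_2^*$, the error $\Delta=\mu-B^\top\lambda_2^*$ satisfies $\|\Delta\|_\infty=O(K^{-r_y})$.
3. $n^{1/2}K^{-r_\pi-r_y}\to0$.

The first two items are Assumptions 2.2 and 2.3 of WZ. The third is weaker than their Assumption 2.5, which is $n^{1/2}K^{1/2-r_\pi-r_y}\to0$. We omit their bracketing condition.

The efficient influence function and the efficiency bound (Hahn, 1998) are
$$S=Z\alpha e+\mu-\bar Y,\qquad V_{opt}=E(S^2)=\mathrm{var}\{\mu(X)\}+E\{\sigma^2(X)/\pi(X)\}.$$
With its transposes and a missing response indicator corrected, the variance estimator of WZ is
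$$\hat V_K=P_n\{Z\gamma Y-\hat Y-(Z\gamma-1)B^\top\hat\beta\}^2,\qquad\hat\beta=\{P_n(Z\gamma BB^\top)\}^{-1}P_n(Z\gamma BY).$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that*
$$\eta=o_p(1),\qquad \eta K^{-r_y}=o_p(n^{-1/2}).\tag{3}$$

*(a) The estimator has the expansion*
$$\hat Y-\bar Y=P_nS+\lambda_2^{*\top}b+o_p(n^{-1/2}).\tag{4}$$

*(b) It is asymptotically linear with the efficient influence function if and only if $\lambda_2^{*\top}b=o_p(n^{-1/2})$. In that case*
$$n^{1/2}(\hat Y-\bar Y)\xrightarrow{d}\mathcal N(0,V_{opt}).$$
*Both this condition and (3) hold if $\eta=o_p(n^{-1/2})$, and in particular under exact balance.*

*(c) Suppose that, for a constant $C_2$ and with probability tending to one,*
$$G=P_n(ZBB^\top)\text{ is invertible and }P_n(BB^\top)\preceq C_2G.\tag{5}$$
*Then $\hat V_K\to V_{opt}$ in probability.*

Appendix B gives the proof. There are three remainders in (4). Two are handled by computing a variance, and the third by the Cauchy–Schwarz inequality.

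When $\Sigma\succeq cI$, condition (3) covers every tolerance that WZ allow. They assume $r_\pi>1$ and
$$\|\delta\|_2=O_p\{K^{1/2}(\log K)/n+K^{1/2-r_\pi}\}.\tag{6}$$
Then $\eta\le c^{-1/2}\|\delta\|_2=o_p(1)$, and their Assumption 2.5 gives
$$n^{1/2}\eta K^{-r_y}=O_p(n^{-1/2}\log K+n^{1/2}K^{1/2-r_\pi-r_y})=o_p(1).$$
However, (6) does not make $\lambda_2^{*\top}b$ negligible. The original proof argues only that this term is $o_p(1)$, where $o_p(n^{-1/2})$ is needed.

## 4 Practical considerations

### 4.1 The additional conditions cannot be omitted

**The tolerance.** Let $X$ be uniform on $[0,1]\cup[2,3]$, with $\mu=1$ on the first interval and $\mu=-1$ on the second. Set $Y=\mu(X)$ and $\pi=1/(3-\mu)$, so that $\bar Y=0$ and $V_{opt}=1$. Take $f(w)=(nw-3)^2/(2n)$, which gives $g(v)=3-v$ and $m^*=\mu$.

Let $K$ be a power of two of order $n^{1/6}$. Cut the support into $K$ intervals $I_k$ of equal length, and put
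$$B_k=K^{1/2}1_{I_k},\qquad\delta_k=K^{-2}.$$
(To make the $B_k$ smooth on the support, one can instead give $X$ the Cantor distribution and use its natural cells.)

All the assumptions of WZ hold, with the misprint corrected:

- $\Sigma=I$, $\|B(x)\|_2=K^{1/2}$ and $g'=-1$.
- Both approximation errors vanish, so we may take $r_\pi=r_y=2$ and singleton function classes.
- $\|\delta\|_2=K^{1/2-r_\pi}$, and their Assumption 2.5 reads $n^{1/7}=o(K)$.
- On $\Theta=\{\lambda:K^{1/2}\max_k|\lambda_k|\le3/2\}$ we have $2/9\le1/g(B^\top\lambda)\le2/3$. The population minimizer is unique and interior.

Let $I_k$ contain $N_k$ units, of which $N_k^1$ respond. Problem (1) separates over the cells, and the weights are equal within each cell. The total weight of cell $k$ is the point of
$$[N_k/n-K^{-5/2},\ N_k/n+K^{-5/2}]$$
nearest to $3N_k^1/n$.

Since $K^2/n\to0$, Chebyshev's inequality and a union bound give the following limits in probability, uniformly in $k$. We have $KN_k/n\to1$, while $3KN_k^1/n$ tends to $3/2$ where $\mu=1$ and to $3/4$ where $\mu=-1$. So, with probability tending to one, each cell receives total weight $N_k/n\pm K^{-5/2}$, with the sign of $\mu$. Therefore
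$$\hat Y=P_nY+K^{-3/2},$$
and $n^{1/2}(\hat Y-\bar Y)$ diverges at the rate $n^{1/4}$. These weights are positive and sum to one, and $\lambda^\dagger\in\Theta$. Normalizing the weights therefore does not help.

**The scale of the basis.** Keep $\delta$, replace $B_k$ by $n^{-1}1_{I_k}$, and rescale $\Theta$. The assumptions of WZ still hold. For large $n$ all constraints are slack, so $nw_i^*=3$ and $\hat Y\to3E(ZY)=3/8\ne\bar Y$. A bound on $\|\delta\|_2$ is thus useful only together with a lower bound on $\Sigma$. The quantity $\eta$ does not depend on this scaling.

**The design matrix.** In the first example, set $\delta=0$ and append to $B$ the indicator of a subset of $I_1$ with probability $n^{-2}$. Let its coefficient range over $[-1/4,1/4]$. The assumptions of WZ again hold. With probability tending to one no unit falls in this subset, and the inverse in $\hat V_K$ does not exist. Some condition such as (5) is therefore needed.

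### 4.2 Checking the conditions

For the usual bases, (5) and Assumption 1.3 can be verified directly. The following result is not used in proving Theorems 1 and 2.

**Proposition 1.** *Let items 1, 2 and 4 of Assumption 1 hold, with $K\to\infty$, $\sup_x\|B(x)\|_2\le CK^{1/2}$ and $cI\preceq\Sigma\preceq CI$.*

*(a) If $K\log K=o(n)$, then (5) holds.*

*(b) Suppose that $K^2=o(n)$, $r_\pi>1/2$, $K^{1/2}\|\delta\|_2=o_p(1)$, and $m^*(x)\pm c\in J$ for all $x$. Then Assumption 1.3 holds and $\|\gamma-\alpha\|_\infty=o_p(1)$.*

Appendix C contains the proof. The growth condition in (a) is already implicit in Theorem 2 of WZ. The tolerance condition in (b) follows from (6) when $r_\pi>1$ and $K^2=o(n)$.

## 5 Summary and remarks

The efficiency of minimal weights rests on three facts. Optimality makes the weights a monotone function of a linear index. Balance in one direction then forces them toward $1/\pi$ in mean square. Finally, the weights do not depend on the outcomes, so the noise can be treated conditionally on the design.

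Apart from Lemma 1, the limit theorem uses only moment inequalities and the classical central limit theorem. Optimality enters only through (2). Theorems 1 and 2 therefore apply to any design-based weights of that form with $\lambda^\dagger\in\Lambda$, including inexact numerical solutions. The expansion (4) also shows that the first-order cost of approximate balance is the remaining imbalance in the outcome regression.

# Supplementary materials

## A Proof of Lemma 1

Taking $\theta=0$ shows that $W\ge0$. All functions of $\theta$ below are bounded and continuous on $T$, so their suprema are finite and measurable. Write $q(\theta)=\tau\theta^\top\Sigma\theta$, and let $\epsilon_1,\dots,\epsilon_n$ be independent random signs.

*Symmetrization.* Let $\varphi_{\theta i}$ be the value of $\varphi_\theta$ at unit $i$, and $\varphi'_{\theta i}$ its value in an independent copy of the sample. Jensen's inequality and the symmetry of $\varphi_{\theta i}-\varphi'_{\theta i}$ give
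$$E(W)\le E\sup_{T}\Big\{\frac1n\sum_i\epsilon_i(\varphi_{\theta i}-\varphi'_{\theta i})-q(\theta)\Big\}\le E\sup_T\Big\{\frac2n\sum_i\epsilon_i\varphi_{\theta i}-q(\theta)\Big\}.$$
The second step splits the supremum in two and assigns $q/2$ to each half.

*Contraction.* Let $F,p,\ell$ be bounded functions on $T$ with $|p(\theta)-p(\theta')|\le|\ell(\theta)-\ell(\theta')|$. For a single sign $\epsilon$,
$$\begin{aligned}2E\sup_T(F+\epsilon p)&=\sup_{\theta,\theta'}\{F(\theta)+F(\theta')+p(\theta)-p(\theta')\}\\&\le\sup_{\theta,\theta'}\{F(\theta)+F(\theta')+|\ell(\theta)-\ell(\theta')|\}=2E\sup_T(F+\epsilon\ell).\end{aligned}$$
The last equality holds because swapping $\theta$ and $\theta'$ removes the absolute value. Apply this to each $i$ in turn, conditionally on the data and the other signs. This replaces each $\varphi_{\theta i}$ by $LB(X_i)^\top\theta$.

*Completing the square.* Put $U=n^{-1}\sum_i\epsilon_iB(X_i)$, so that $E(UU^\top)=\Sigma/n$. Then
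$$E(W)\le E\sup_{\theta\in\mathbb R^K}(2L\theta^\top U-\tau\theta^\top\Sigma\theta)=\frac{L^2}{\tau}E(U^\top\Sigma^{-1}U)=\frac{L^2K}{\tau n}.\qquad\square$$

## B Proofs of the asymptotic properties

Whenever $\lambda^\dagger$ appears, we work on the event in Assumption 1.3. This event is determined by $\mathcal D$, and its probability tends to one.

### Proof of Theorem 1

For any $\lambda\in\Lambda$, put
$$\theta=\lambda_1^*-\lambda,\qquad t=B^\top\theta,\qquad d=g(B^\top\lambda)-\alpha.$$
Then $m^*-B^\top\lambda=t+a$. The bounds on $g$ and $g'$ force $J$ to have length at most $C/c$, so $\|t\|_\infty\le M$ for a constant $M$.

By the mean value theorem, $d=\kappa(t+a)$ with $c\le\kappa(x)\le C$. Also $1/C\le\pi\le1$. With $\tau=c/(4C)$, it follows that
$$\pi td=\pi\kappa(t^2+at)\ge\pi\kappa(t^2-a^2)/2\ge2\tau t^2-Ca^2.\tag{7}$$

Extend $g$ from $J$ to a continuous function $\bar g$ on $\mathbb R$ that is constant on each side of $J$. The function
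$$\varphi(x,z,s)=s\,[1-z\,\bar g\{B(x)^\top\lambda_1^*-s\}]$$
vanishes at $s=0$ and is $(1+C+CM)$-Lipschitz on $[-M,M]$. Since $\varphi_\theta=t\{1-Zg(B^\top\lambda)\}$,
$$(P_n-P)\varphi_\theta=P(\pi td)-\theta^\top b(\lambda).$$
By Lemma 1, the left side is at most $\tau Pt^2+W$, where $W=O_p(K/n)$. Combining this with (7) gives, simultaneously for all $\lambda\in\Lambda$,
$$\tau Pt^2\le\theta^\top b(\lambda)+C\|a\|_\infty^2+W.\tag{8}$$

Now take $\lambda=\lambda^\dagger$. By the Cauchy–Schwarz inequality,
$$\theta^\top b\le\eta(Pt^2)^{1/2}\le\tau Pt^2/2+\eta^2/(2\tau).$$
So (8) yields $Pt^2\le\eta^2/\tau^2+O_p(K/n+K^{-2r_\pi})$.

Lemma 1 with $\varphi=s^2$ and $\tau=1$ gives $P_nt^2\le2Pt^2+O_p(K/n)$. The theorem follows because $d^2\le2C^2(t^2+a^2)$. $\square$

### Proof of Theorem 2

Let $d=\gamma-\alpha$, so that $|d|\le C$. Assumption 2.3 implies $K\to\infty$. Theorem 1 and (3) then give $P_nd^2=o_p(1)$. We use two elementary facts.

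**(F1)** If $U\ge0$ and $E(U\mid\mathcal D)=o_p(1)$, then $U=o_p(1)$. Indeed, $\mathrm{pr}(U>\varepsilon)\le E\min\{1,E(U\mid\mathcal D)/\varepsilon\}\to0$.

**(F2)** Let $\xi\ge0$ be a fixed integrable function of $(X,Z,Y)$. Let $h_1,\dots,h_n$ be random, with $0\le h_i\le C_0$ for a constant $C_0$ and $P_nh=o_p(1)$. Then $P_n(h\xi)=o_p(1)$. Indeed, for every $A>0$,
$$P_n(h\xi)\le A\,P_nh+C_0P_n(\xi1_{\xi>A}),$$
and the mean of the last term tends to zero as $A\to\infty$, uniformly in $n$.

*Part (a).* Substituting $Y=B^\top\lambda_2^*+\Delta+e$ into $\hat Y=P_n(Z\gamma Y)$ gives
$$\hat Y-\bar Y=P_nS+\lambda_2^{*\top}b+\underbrace{P_n(Zde)}_{R_0}+\underbrace{P_n\{(Z\alpha-1)\Delta\}}_{R_1}+\underbrace{P_n(Zd\Delta)}_{R_2}.$$

Given $\mathcal D$, the values $Z_id(X_i)$ are fixed, and the $e_i$ are independent with mean zero and variance $\sigma^2(X_i)$. Hence, by (F2),
$$E(nR_0^2\mid\mathcal D)=P_n(Zd^2\sigma^2)=o_p(1).$$
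By (F1), $R_0=o_p(n^{-1/2})$.

The term $R_1$ is an average of independent variables with mean zero, so
$$E(nR_1^2)=P\{(\alpha-1)\Delta^2\}\le C\|\Delta\|_\infty^2\to0.$$

Finally, $|R_2|\le\|\Delta\|_\infty(P_nd^2)^{1/2}$. By Theorem 1,
$$n^{1/2}|R_2|\le O(n^{1/2}K^{-r_y})\,\eta+O_p(K^{1/2-r_y}+n^{1/2}K^{-r_\pi-r_y}).$$
This is $o_p(1)$ by (3) and Assumption 2, which proves (4).

*Part (b).* The equivalence is immediate from (4). The normal limit follows from the central limit theorem, since $E(S)=0$ and $E(S^2)=V_{opt}<\infty$. The last claim follows from
$$|\lambda_2^{*\top}b|\le\eta\{P(B^\top\lambda_2^*)^2\}^{1/2}\le\eta\{(P\mu^2)^{1/2}+\|\Delta\|_\infty\}=O(1)\,\eta.\tag{9}$$

*Part (c).* Work also on the event (5), which is determined by $\mathcal D$. Put $u=B^\top(\hat\beta-\lambda_2^*)$. Index vectors by the respondents, and let $H$ be the orthogonal projection onto the span of the vectors $\gamma^{1/2}B_k$. The definition of $\hat\beta$ says that
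$$\gamma^{1/2}u=H\{\gamma^{1/2}(\Delta+e)\}.$$
Since $H$ depends only on $\mathcal D$,
$$E\{P_n(Z\gamma u^2)\mid\mathcal D\}\le C\|\Delta\|_\infty^2+\frac Cn\sum_{i:Z_i=1}H_{ii}\,\sigma^2(X_i).$$
We have $0\le H_{ii}\le1$ and $\sum_iH_{ii}=K=o(n)$, so the right side is $o_p(1)$ by (F2). By (5) and (F1),
$$P_nu^2\le(C_2/c)P_n(Z\gamma u^2)=o_p(1).$$

Let $\hat S=Z\gamma Y-\hat Y-(Z\gamma-1)B^\top\hat\beta$, so that $\hat V_K=P_n\hat S^2$. Then
$$\hat S-S=Zde-(Z\gamma-1)(u-\Delta)-(\hat Y-\bar Y).$$
Each term has empirical mean square $o_p(1)$. For the first, use (F2) with $\xi=e^2$. For the second, use the bound on $P_nu^2$ and the boundedness of $\gamma$. For the third, use (3), (4) and (9).

Since $P_nS^2\to V_{opt}$ by the law of large numbers, the triangle inequality gives $\hat V_K\to V_{opt}$ in probability. $\square$

## C Proof of Proposition 1

*Part (a).* We use the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1). Let $Q$ be a sum of independent positive semidefinite $K\times K$ matrices, each of norm at most $R$. Let $\nu_-$ and $\nu_+$ be the smallest and largest eigenvalues of $E(Q)$. Then
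$$\mathrm{pr}\{\lambda_{\min}(Q)\le\nu_-/2\}\le K\exp\{-\nu_-/(8R)\},\qquad\mathrm{pr}\{\lambda_{\max}(Q)\ge2\nu_+\}\le K\exp\{-\nu_+/(3R)\}.$$

Take $R=C^2K/n$. Apply the first bound to $G$, for which $\nu_-\ge c/C$. Apply the second to $P_n(BB^\top)$, for which $c\le\nu_+\le C$. Both probabilities tend to zero because $K\log K=o(n)$. So, with probability tending to one, $G\succeq\{c/(2C)\}I$ and $P_n(BB^\top)\preceq2CI$. This gives (5).

*Part (b).* Consider the closed ball with center $\lambda_1^*$ and radius $r=c/(2CK^{1/2})$. For large $n$ it lies in the interior of $\Lambda$. Let $\Gamma$ be an antiderivative of $g$, and let $\hat\lambda$ minimize over the ball the convex function
$$P_n\{B^\top\lambda-Z\,\Gamma(B^\top\lambda)\}+\sum_k\delta_k|\lambda_k|.$$
The first term has gradient $-b(\lambda)$.

The one-sided derivative at $\hat\lambda$ in the direction $\theta=\lambda_1^*-\hat\lambda$ is nonnegative. Hence $\theta^\top b(\hat\lambda)\le r\|\delta\|_2$, and (8) gives
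$$\tau c\|\theta\|_2^2\le r\|\delta\|_2+O_p(K/n+K^{-2r_\pi})=o_p(1/K).$$
So, with probability tending to one, $\hat\lambda$ is interior to the ball. The first-order conditions are then
$$|b_k(\hat\lambda)|\le\delta_k,\qquad\hat\lambda_kb_k(\hat\lambda)=\delta_k|\hat\lambda_k|,\qquad k=1,\dots,K.$$

The weights $w_i=g\{B(X_i)^\top\hat\lambda\}/n$ are therefore feasible, and $f'(w_i)=-B(X_i)^\top\hat\lambda$. For any feasible $\tilde w$ with imbalance $\tilde b$, convexity gives
$$\sum_iZ_i\{f(\tilde w_i)-f(w_i)\}\ge\hat\lambda^\top\{b(\hat\lambda)-\tilde b\}=\sum_k(\delta_k|\hat\lambda_k|-\hat\lambda_k\tilde b_k)\ge0.$$
Thus $w$ solves (1), and we may take $\lambda^\dagger=\hat\lambda\in\Lambda$. Finally,
$$\|\gamma-\alpha\|_\infty\le C(CK^{1/2}\|\theta\|_2+\|a\|_\infty)=o_p(1).\qquad\square$$
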